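\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{pro}{Proposition}[section]
\newcommand{\dem}{\noindent{\bf Proof. }}
\newcommand{\fdem}{\hfill$\square$\medskip}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bA}{{\bf A}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bt}{\boldsymbol{\tau}}

\begin{document}

\begin{center}
\textit{\textbf{\Large Sharp error bounds for the maxima of M5 processes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent\textbf{Abstract:} We bound the distance between the componentwise maxima of an M5 process and their extreme value approximation, for every sample size, dimension and innovation copula, with best possible constants. When the dimension grows and the copulas approach their attractors uniformly, this yields a necessary and sufficient condition on the coefficients for the limit theorem. Without a domain of attraction we compare the maxima with those of an explicit independent sequence. For Fr\'echet margins we find the worst-case error under a given decay of the coefficients. In fixed dimension we characterise the coefficients for which the comparison holds for all nonnegative innovations that give a finite process. For Fr\'echet margins, the known formula for the multivariate extremal index holds, with a suitable max-stable copula, whenever the index exists.}

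\section{Introduction}

Moving maxima are among the few models for clustered multivariate extremes whose distribution can be written down exactly. Ferreira (2011) extended the M4 processes of Smith and Weissman (1996) to vector innovations with a general copula, and found the limit law of their maxima. Here we measure the error of that limit in finite samples and in any dimension. We also determine what remains true when its hypotheses are removed one at a time.

Operations on vectors are componentwise, with $x/0=\infty$. The index $l$ runs over the positive integers, $k$ and $t$ over $\mathbb Z$, and $j$ over $\{1,\ldots,d\}$. We always take $\bx\in(0,\infty)^d$ and write $\bt=1/\bx$.

Let the vectors $\bZ_{l,t}$ be independent, with a common distribution function $F_\bZ$ that has standard Fr\'echet margins and copula $C_\bZ$. Given constants $\alpha_{l,k,j}\geq0$ with $\sum_{l,k}\alpha_{l,k,j}=1$ for each $j$, the M5 process is
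\begin{equation}\label{model}
Y_{n,j}=\sup_{l}\,\sup_{k}\,\alpha_{l,k,j}Z_{l,n-k,j},\qquad n\geq1 .
\end{equation}
We call $(\alpha_{l,k,j})_{k,j}$ the $l$th pattern. The M4 process is the case $C_\bZ(\bu)=\min_ju_j$. Let $\bM_n$ be the componentwise maximum of $\bY_1,\ldots,\bY_n$, and $\hat\bM_n$ that of $n$ independent copies of $\bY_1$. Put
$$a_{l,j}=\max_k\alpha_{l,k,j},\qquad \theta_j=\sum_la_{l,j}.$$

Ferreira (2011, Propositions 2.1 and 2.2) assumes that $C_\bZ$ is positive lower orthant dependent and lies in the domain of attraction of a max-stable copula $C^*$. She proves that $P(\bM_n\leq n\bx)$ and $P(\hat\bM_n\leq n\bx)$ converge, respectively, to
\begin{equation}\label{H}
H(\bx)=\prod_lC^*(e^{-\ba_l\bt})\qquad\mbox{and}\qquad\hat H(\bx)=\prod_{l,k}C^*(e^{-\bal_{l,k}\bt}),
\end{equation}
and deduces the multivariate extremal index.

The closest later result is that of B\"ucher and Segers (2014, Proposition 4.1). They obtain the limiting copula without orthant dependence, for one pattern of finite length, and remark that their proof can be refined to give rates. Zou {\it et al.} (2021) use second order expansions of block maxima copulas in fixed dimension. Limit theorems are also available for regularly varying series (Basrak and Segers, 2009; Krizmani\'c, 2017). M4 theory has been extended to general failure sets (Segers, 2006), to continuous functions (Meinguet, 2012) and to Gaussian subordinated innovations (Bai and D\"uker, 2025). In view of this work, it is not surprising that orthant dependence can be dropped from the limit statement. Our contribution lies in the sharp finite sample bounds and in the necessary and sufficient conditions, for which we know no earlier counterpart.

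In Section 2 we prove that, for all $n$, $d$ and $C_\bZ$,
$$\sup_\bx|P(\bM_n\leq n\bx)-H(\bx)|\leq\eta_n+\varphi(\delta_n).$$
The first term depends only on the copulas $C_\bZ$ and $C^*$. The second depends only on the coefficients and is attained for every choice of them.

In the third section we drop the domain of attraction and replace $H$ by the $n$th power of an explicit distribution function $G$. Such a $G$ is a multivariate phantom distribution function (O'Brien, 1987; Doukhan {\it et al.}, 2015; see Jakubowski and Soja-Kukie{\l}a, 2019, for univariate moving maxima fields). For Fr\'echet margins we determine the largest error over all copulas, up to constant factors and a term $1/(en)$. The lower bound needs either copulas that may vary with the pattern or a bounded number of patterns. We then drop the Fr\'echet margins too, and find in fixed dimension the exact condition on the coefficients under which the approximation survives.

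Section 4 gives the worst-case error in terms of $n$, $d$ and the decay of the coefficients, both for distribution functions and in total variation. The last section deals with the extremal index. Both sections assume Fr\'echet margins.

\section{Domains of max-attraction in any dimension}

Put $A_{l,t,j}=\max_{1-t\leq k\leq n-t}\alpha_{l,k,j}$, so that $M_{n,j}=\sup_{l,t}A_{l,t,j}Z_{l,t,j}$. Let $G$ be the distribution function of $\sup_l\ba_l\bZ_{l,1}$. Then
\begin{equation}\label{prod}
P(\bM_n\leq\bx)=\prod_{l,t}F_\bZ(\bx/\bA_{l,t}),\qquad G(\bx)=\prod_lF_\bZ(\bx/\ba_l).
\end{equation}
We have $\sum_{l,t}A_{l,t,j}\leq n$ and, for each $l$ and $j$,
\begin{equation}\label{peak}
A_{l,t,j}\leq a_{l,j},\ \mbox{ with equality for $t$ in a set $I_{l,j}$ of $n$ consecutive integers.}
\end{equation}
Moreover, for every integer $R\geq0$,
\begin{equation}\label{tail}
\sum_l\sum_{t\notin[1-R,n+R]}A_{l,t,j}\leq\sum_{r=R}^{R+n-1}\sum_l\sum_{|k|>r}\alpha_{l,k,j}.
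\end{equation}
To see this, bound the maximum defining $A_{l,t,j}$ by a sum. Each $\alpha_{l,k,j}$ is then counted $\min\{(|k|-R)^+,n\}$ times on both sides.

For a max-stable copula $C^*$ write $\ell(\by)=-\log C^*(e^{-\by})$. By the spectral representation (Resnick, 1987, Proposition 5.11), the functions $\ell$ arising in this way are exactly
\begin{equation}\label{spec}
\ell(\by)=\int\max_j(y_jw_j)\,dW({\bf w}),
\end{equation}
where $W$ is a measure on the unit simplex with $\int w_j\,dW=1$ for all $j$. Define
$$\eta_n=\sup_{s\in[n,\infty)}\ \sup_{\bu\in[0,1]^d}\left|C_\bZ^s(\bu^{1/s})-C^*(\bu)\right|,\qquad
\delta_n=\sup_{\bt}\frac{\sum_{l,t}\max_jA_{l,t,j}\tau_j}{n\sum_l\max_ja_{l,j}\tau_j}-1,$$
and $\varphi(\delta)=\max_{s\geq0}(e^{-s}-e^{-(1+\delta)s})$ for $\delta\geq0$. By (\ref{peak}), $\delta_n\geq0$. The function $\varphi$ is continuous and increasing, and
$$e^{-1}(1-e^{-\delta})\leq\varphi(\delta)\leq\delta/e .$$

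\begin{pro}\label{main}
Let $C_\bZ$ be any copula, $C^*$ any max-stable copula, and $H$, $\hat H$ as in (\ref{H}). For all $n$, $d$ and $\bx$,
\begin{itemize}
\item[(a)] $|P(\hat\bM_n\leq n\bx)-\hat H(\bx)|\leq\eta_n$ and $|G^n(n\bx)-H(\bx)|\leq\eta_n$;
\item[(b)] $-\eta_n\leq H(\bx)-P(\bM_n\leq n\bx)\leq\eta_n+\varphi(\delta_n)$.
\end{itemize}
For the M4 process with the same coefficients and $C^*=C_\bZ$, we have $\eta_n=0$, and the supremum over $\bx$ of the difference in (b) equals $\varphi(\delta_n)$.
\end{pro}

\dem Take countably many vectors $\by_i\in[0,\infty)^d$ and weights $c_i>0$. Suppose that $\lambda=\sum_ic_i\ell(\by_i)$ is positive and finite, and that $\ell(\by_i)\leq\lambda$ for every $i$. We claim that
\begin{equation}\label{mean}
\Big|\prod_iC_\bZ^{nc_i}(e^{-\by_i/n})-e^{-\lambda}\Big|\leq\eta_n .
\end{equation}
We may discard the zero vectors. Put $s_i=n\lambda/\ell(\by_i)\geq n$ and $\bu_i=e^{-s_i\by_i/n}$. Since $\ell$ is homogeneous, $C^*(\bu_i)=e^{-\lambda}$ for every $i$. Hence each number
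$$\gamma_i=C_\bZ^{s_i}(\bu_i^{1/s_i})=C_\bZ^{s_i}(e^{-\by_i/n})$$
lies within $\eta_n$ of $e^{-\lambda}$. The product in (\ref{mean}) equals $\prod_i\gamma_i^{c_i\ell(\by_i)/\lambda}$, and these exponents add up to one. It is thus a weighted geometric mean of the $\gamma_i$, which proves the claim.

Taking $c_i=1$ and the vectors $\bal_{l,k}\bt$, or the vectors $\ba_l\bt$, we obtain (a).

For (b), note that for all $\by\in[0,\infty)^d$
$$\sum_l\max_ja_{l,j}y_j\leq\frac1n\sum_{l,t}\max_jA_{l,t,j}y_j\leq(1+\delta_n)\sum_l\max_ja_{l,j}y_j .$$
The first inequality follows from (\ref{peak}), and the second from the definition of $\delta_n$ and continuity. Put $\by=\bt{\bf w}$ and integrate with respect to $W$. With
$$\lambda_0=\sum_l\ell(\ba_l\bt)=-\log H(\bx),\qquad\lambda=\frac1n\sum_{l,t}\ell(\bA_{l,t}\bt),$$
this gives $\lambda_0\leq\lambda\leq(1+\delta_n)\lambda_0$. In particular $\ell(\bA_{l,t}\bt)\leq\ell(\ba_l\bt)\leq\lambda$. So (\ref{mean}) applies to the vectors $\bA_{l,t}\bt$ with weights $1/n$, and by (\ref{prod})
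$$|P(\bM_n\leq n\bx)-e^{-\lambda}|\leq\eta_n .$$
As $0\leq e^{-\lambda_0}-e^{-\lambda}\leq\varphi(\delta_n)$, (b) follows.

For the M4 process, $\ell(\by)=\max_jy_j$ and $P(\bM_n\leq n\bx)=e^{-\lambda}$. Along a ray of vectors $\bt$ the ratio $\lambda/\lambda_0$ is constant, while $\lambda_0$ takes every positive value. The supremum of $e^{-\lambda_0}-e^{-\lambda}$ is therefore $\sup_{\bt}\varphi(\lambda/\lambda_0-1)=\varphi(\delta_n)$.
\fdem

The factor one in front of $\eta_n$ cannot be lowered either. For $m$ equal patterns concentrated at $k=0$ we have $\delta_n=0$, and the error is $\sup_\bu|C_\bZ^{mn}(\bu^{1/(mn)})-C^*(\bu)|$. With $m=1$ this equals $\eta_n$ whenever the convergence to $C^*$ is monotone, as it is for the Clayton copula. Larger values of $m$ show why $\eta_n$ has to involve exponents $s>n$.

\begin{pro}\label{limit}
\begin{itemize}
\item[(a)] For a fixed M5 process with $C_\bZ$ in the domain of attraction of $C^*$, we have $P(\bM_n\leq n\bx)\to H(\bx)$ and $P(\hat\bM_n\leq n\bx)\to\hat H(\bx)$, uniformly in $\bx$.
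\item[(b)] Let the dimension and the coefficients depend on $n$ in any way. Then $\sup_\bx|P(\bM_n\leq n\bx)-H(\bx)|\to0$ for every sequence of pairs $(C_\bZ,C^*)$ with $\eta_n\to0$ if and only if $\delta_n\to0$.
\end{itemize}
\end{pro}

\dem Part (b) is immediate from Proposition \ref{main}. For (a) we show that $\eta_n$ and $\delta_n$ tend to zero. If $m$ is the integer part of $s$, then
$$C_\bZ^{m+1}(\bu^{1/m})\leq C_\bZ^s(\bu^{1/s})\leq C_\bZ^m(\bu^{1/(m+1)}).$$
So the middle term tends to $C^*(\bu)$. It is monotone in $\bu$ and $C^*$ is continuous on $[0,1]^d$, so the convergence is uniform and $\eta_n\to0$.

Next, use (\ref{peak}) for $1\leq t\leq n$ and (\ref{tail}) with $R=0$ for the other $t$. Since each $\theta_j\tau_j$ is at most $\sum_l\max_ia_{l,i}\tau_i$, we get
$$\delta_n\leq\sum_j\frac1{n\theta_j}\sum_{r=0}^{n-1}\sum_l\sum_{|k|>r}\alpha_{l,k,j}.$$
The right side is a Ces\`aro mean of a null sequence.
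\fdem

Part (a) is the result of Ferreira (2011) without orthant dependence. For the minimum and the product copulas it reduces to the limits of Smith and Weissman (1996) and of Martins and Ferreira (2005).

\section{M5 processes with arbitrary innovations}

In this section the $\bZ_{l,t}$ in (\ref{model}) are independent random vectors in $[0,\infty)^d$, whose distribution function $F_l$ may depend on $l$ but not on $t$. Then (\ref{prod}) holds with $F_l$ in place of $F_\bZ$. We study
$$\Delta_n=\sup_\bx|P(\bM_n\leq\bx)-G^n(\bx)| .$$

For $\bz\in[0,\infty)^d$ let $S_l(\bz)=\{k:\max_j\alpha_{l,k,j}z_j>1\}$. These sets are finite, since $\sum_l|S_l(\bz)|\leq\sum_jz_j$. The set
$$\{t:\max_jA_{l,t,j}z_j>1\}=\bigcup_{k\in S_l(\bz)}\{1-k,\ldots,n-k\}$$
is empty if $S_l(\bz)$ is empty. Otherwise it has $n+g_{n,l}(\bz)$ elements, where
$$g_{n,l}(\bz)=\sum\min\{k'-k,n\}$$
and the sum runs over consecutive elements $k<k'$ of $S_l(\bz)$. An empty sum is zero. Put $D_n(\bx)=\sum_lE\,g_{n,l}(\bZ_{l,1}/\bx)$.

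\begin{pro}\label{basic}
For all distribution functions $F_l$ on $[0,\infty)^d$, all $n$ and all $\bx$,
$$G^n(\bx)\,(1-D_n(\bx))^+\leq P(\bM_n\leq\bx)\leq\Big(G^n(\bx)+\frac1{en}\Big)e^{-D_n(\bx)}.$$
\end{pro}

\dem Let $p_l=1-F_l(\bx/\ba_l)$, $q_{l,t}=1-F_l(\bx/\bA_{l,t})$ and $D_{n,l}=E\,g_{n,l}(\bZ_{l,1}/\bx)$. Then $p_l=P(S_l(\bZ_{l,1}/\bx)\neq\emptyset)$, and the count made above gives
\begin{equation}\label{count}
0\leq q_{l,t}\leq p_l,\qquad\sum_tq_{l,t}=np_l+D_{n,l}.
\end{equation}

With $p=1-G(\bx)\leq\sum_lp_l$ we obtain
$$P(\bM_n\leq\bx)=\prod_{l,t}(1-q_{l,t})\leq e^{-np}e^{-D_n(\bx)} .$$
The function $e^{-np}-(1-p)^n$ equals $pe^{-np}$ at its critical points, vanishes at $p=0$, and equals $e^{-n}$ at $p=1$. It is therefore at most $1/(en)$ on $[0,1]$, which proves the upper bound.

For the lower bound, fix $l$ and a finite set of indices $t$. If two of the $q_{l,t}$ lie in $(0,p_l)$, move them apart, keeping their sum, until one reaches $0$ or $p_l$. This does not increase $\prod_t(1-q_{l,t})$. After finitely many steps at most one value lies in $(0,p_l)$. The $n$ largest values contribute a factor of at least $(1-p_l)^n$. If any other value is nonzero, those $n$ values all equal $p_l$, and by (\ref{count}) the others add up to at most $D_{n,l}$. Letting the finite set increase to $\mathbb Z$, we get
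$$\prod_t(1-q_{l,t})\geq(1-p_l)^n(1-D_{n,l})^+ .$$
Now multiply over $l$ and use $\prod_l(1-D_{n,l})^+\geq(1-D_n(\bx))^+$.
\fdem

To construct unfavourable copulas we need an inequality for random sets. It belongs to the family of correlation gap inequalities (Agrawal {\it et al.}, 2012), and the comparison with factor $e/(e-1)$ used in its proof is standard there. That comparison is not enough here, because we cannot afford any factor in front of the main term $n$.

\begin{pro}\label{sets}
Let $I_1,\ldots,I_d$ be sets of $n$ integers. Let $B_1,\ldots,B_d$ be independent random finite subsets of $\mathbb Z$ such that each $B_j$ is either empty or contains $I_j$. Put $B=\bigcup_jB_j$ and $b_t=\sum_jP(t\in B_j)$. Then
$$\sum_t\min\{1,b_t\}\leq n+24\,E(|B|-n)^+ .$$
\end{pro}

\dem Let $\mu=E(|B|-n)^+$ and $\pi_j=P(B_j\neq\emptyset)$.

Suppose first that $\sum_j\pi_j\leq1$, and let $N_j$ be the number of nonempty $B_i$ with $i\neq j$. A maximum is at least an average, so
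$$(|B|-n)^+\geq\sum_j\frac{(|B_j|-n)^+}{1+N_j}.$$
Independence and Jensen's inequality give $\mu\geq\frac12\sum_jE(|B_j|-n)^+$. Hence $\sum_tb_t=\sum_jE|B_j|\leq n+2\mu$.

Now suppose that $\sum_j\pi_j>1$. We have $P(t\in B)\geq1-e^{-b_t}\geq(1-e^{-1})\min\{1,b_t\}$. So, for every $i$,
$$\sum_t\min\{1,b_t\}\leq n+\frac e{e-1}\,E|B\setminus I_i| .$$
Since $15e/(e-1)<24$, it suffices to find $i$ with $E|B\setminus I_i|\leq15\mu$. We will use that
\begin{equation}\label{root}
|B\setminus I_i|=(|B|-n)^+\quad\mbox{on the event }\{B_i\neq\emptyset\}.
\end{equation}

Assume that $\pi_i\geq1/10$ for some $i$, and let $X=|\bigcup_{j\neq i}B_j\setminus I_i|$. By (\ref{root}) and independence, $\pi_iEX\leq\mu$. Therefore $E|B\setminus I_i|\leq\mu+(1-\pi_i)EX\leq10\mu$.

If all $\pi_j<1/10$, split the indices into two groups, in each of which the $\pi_j$ add up to at least $0.45$. The corresponding unions $B'$ and $B''$ are independent, and each is nonempty with probability at least $1-e^{-0.45}>1/3$. Let $I'$ have the conditional law, given $B'\neq\emptyset$, of the set $I_j$ attached to the first nonempty $B_j$ of the first group. Define $I''$ likewise for the second group. Take $I'$ and $I''$ independent of each other and of $(B_1,\ldots,B_d)$. By (\ref{root}) and the independence of the groups,
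$$E|B''\setminus I'|\leq3\mu,\qquad E|B'\setminus I''|\leq3\mu,\qquad E|I''\setminus I'|\leq9\mu .$$
These three sets cover $B\setminus I'$, so $E|B\setminus I'|\leq15\mu$. As $I'$ is independent of $B$, one of its values $I_i$ has the required property.
\fdem

For Fr\'echet margins and arbitrary copulas, the role of $\delta_n$ is taken by
$$\varepsilon_n=\sup\ \frac{\sum_{l,t}\min\{v_l,\sum_jA_{l,t,j}\tau_j\}}{n\sum_lv_l}-1 .$$
The supremum is over all $\bt$ and all summable sequences with $v_l\geq\max_ja_{l,j}\tau_j$. The smallest admissible $v_l$ show that $\varepsilon_n\geq\delta_n$.

\begin{pro}\label{copulas}
Suppose that every $F_l$ has standard Fr\'echet margins.
\begin{itemize}
\item[(a)] Whatever the copulas, for all $n$, $d$ and $\bx$,
$$-\frac1{en}\leq G^n(\bx)-P(\bM_n\leq\bx)\leq\frac{\varepsilon_n}e .$$
\item[(b)] The supremum of $\Delta_n$ over all choices of one copula for each pattern is at least $e^{-1}(1-e^{-\varepsilon_n/24})$.
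\item[(c)] If at most $m$ patterns are nonzero, the supremum of $\Delta_n$ over all common copulas $C_\bZ$ is at least $e^{-1}(1-e^{-\varepsilon_n/(24m^2)})$.
\end{itemize}
\end{pro}

\dem Put $b_{l,t}=\sum_jA_{l,t,j}\tau_j$, $\underline v_l=\max_ja_{l,j}\tau_j$ and
$$\phi_l(v)=\sum_t\min\{v,b_{l,t}\}-nv .$$

(a) The first inequality is contained in Proposition \ref{basic}. For the second we may assume $G(\bx)>0$. The Fr\'echet margins give $q_{l,t}\leq b_{l,t}$, so $D_{n,l}\leq\phi_l(p_l)$ by (\ref{count}). By (\ref{peak}), at least $n$ of the $b_{l,t}$ are at least $\underline v_l$, so $\phi_l$ is nondecreasing on $[0,\underline v_l]$. Thus $D_{n,l}\leq\phi_l(v_l)$ for $v_l=\max\{p_l,\underline v_l\}$. Since $1-p_l\leq e^{-\underline v_l}$, we also have $v_l\leq-\log(1-p_l)$. Hence
$$D_n(\bx)\leq\varepsilon_n\,n\sum_lv_l\leq-\varepsilon_n\log G^n(\bx).$$
Proposition \ref{basic} and the inequality $-u\log u\leq1/e$ finish the proof of (a).

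(b) Fix $v>0$ and let $U_1,\ldots,U_d$ be independent and uniform on $(0,1)$. Take a Poisson number, with mean $v$, of independent copies of $(1/(vU_1),\ldots,1/(vU_d))$. Add an independent vector $(X,\ldots,X)$ with $P(X\leq z)=\exp\{-(1/z-v)^+\}$, $z>0$. Let $F^{(v)}$ be the distribution function of the componentwise maximum of all these vectors. Then
$$V_v(\by):=-\log F^{(v)}(1/\by)=v\Big(1-\prod_j(1-y_j/v)^+\Big)+\big(\max_jy_j-v\big)^+ .$$
So $F^{(v)}$ has standard Fr\'echet margins, and $V_v(\by)\leq\max\{v,y_1,\ldots,y_d\}$.

For fixed $l$, the sets $B_j=\{t:A_{l,t,j}\tau_j>vU_j\}$ satisfy the hypotheses of Proposition \ref{sets} with $I_j=I_{l,j}$. The first term of $V_v$ equals $vP(t\in B)$ at $\by=\bA_{l,t}\bt$, and $vP(B\neq\emptyset)$ at $\by=\ba_l\bt$. Applying (\ref{peak}) to the second term, we find
\begin{equation}\label{gain}
\sum_tV_v(\bA_{l,t}\bt)-nV_v(\ba_l\bt)\geq v\,E(|B|-n)^+\geq0 .
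\end{equation}
If $v\geq\underline v_l$, then $\sum_jP(t\in B_j)=b_{l,t}/v$. In that case Proposition \ref{sets} shows that the left side of (\ref{gain}) is at least $\phi_l(v)/24$.

Now take any admissible $(\bt,(v_l))$ for which the ratio defining $\varepsilon_n$ is $1+\varepsilon$, with $\varepsilon\geq0$. Multiply $\bt$ and all the $v_l$ by one constant so that $n\sum_lv_l=1$. Then $\sum_l\phi_l(v_l)=\varepsilon$. Choose $F_l=F^{(v_l)}$; if $v_l=0$ the pattern is zero and $F_l$ is irrelevant. We obtain
\begin{equation}\label{low}
G^n(\bx)\geq e^{-1},\qquad P(\bM_n\leq\bx)\leq G^n(\bx)\,e^{-\varepsilon/24}.
\end{equation}
Letting $\varepsilon$ approach $\varepsilon_n$ proves (b).

(c) Normalise instead so that $n\sum_lv_l=1/m$. Then $\sum_l\phi_l(v_l)=\varepsilon/m$. Zero patterns have $\phi_l\leq0$, so some nonzero pattern $h$ has $\phi_h(v_h)\geq\varepsilon/m^2$. Use $F^{(v_h)}$ for every pattern. Then $-\log G^n(\bx)\leq nm\max_lv_l\leq1$, and (\ref{gain}) gives (\ref{low}) with $\varepsilon/m^2$ in place of $\varepsilon$.
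\fdem

Let the dimension and the coefficients vary with $n$. Then $\Delta_n\to0$ for all copulas if and only if $\varepsilon_n\to0$, both in the setting of (b) and in that of (c) with bounded $m$.

For a single pattern the suprema are attained at $\tau_j=1/a_{1,j}$ and $v_1=1$, which gives
$$\delta_n=\frac1n\sum_t\max_j\frac{A_{1,t,j}}{a_{1,j}}-1,\qquad\varepsilon_n=\frac1n\sum_t\min\Big\{1,\sum_j\frac{A_{1,t,j}}{a_{1,j}}\Big\}-1 .$$
Take for instance $\alpha_{1,k,j}$ proportional to $(k+1)^{-\gamma}$ for $k\geq0$ and zero for $k<0$, with $\gamma>1$. Then
$$\delta_n=\frac1n\sum_{k\geq2}k^{-\gamma},\qquad\varepsilon_n=\frac1n\sum_{k\geq2}\min\{1,dk^{-\gamma}\}\asymp\frac{d^{1/\gamma}}n .$$
If $\eta_n\to0$, the dimension may grow arbitrarily fast. The approximation by $G^n$ holds for all copulas exactly when $d=o(n^\gamma)$.

We now remove the assumption on the margins. Put
$$g_n(\bz)=\sum_lg_{n,l}(\bz),\qquad N(\bz)=\sum_l|S_l(\bz)|,\qquad L(\bz)=\#\{l:S_l(\bz)\neq\emptyset\}.$$

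\begin{pro}\label{margins}
For a fixed dimension and fixed coefficients, the following are equivalent.
\begin{itemize}
\item[(a)] $\Delta_n\to0$ for every common distribution function $F_\bZ$ on $[0,\infty)^d$ for which $\bY_1$ is almost surely finite.
\item[(b)] For every $\kappa>0$ there is $K\geq1$ such that, for all $n\geq1$ and $\bz\in[0,\infty)^d$,
$$g_n(\bz)\leq\kappa\,nL(\bz)+KN(K\bz).$$
\end{itemize}
\end{pro}

\dem Let $\bZ$ have distribution function $F_\bZ$. The events $\{\max_j\alpha_{l,k,j}Z_{l,1-k,j}>c\}$ are independent, and their probabilities add up to $EN(\bZ/c)$. By the Borel--Cantelli lemmas, $\bY_1$ is almost surely finite if and only if $EN(\bZ/c)<\infty$ for some $c>0$. Note also that $\sum_lp_l=EL(\bZ/\bx)$.

Assume (b), let $EN(\bZ/c)<\infty$, and suppose that $\Delta_n$ does not tend to zero. By Proposition \ref{basic} there are $\gamma\in(0,1)$ and points $\bx_n$ such that, along a subsequence, $G^n(\bx_n)\geq\gamma$ and $D_n(\bx_n)\geq\gamma$. The first inequality gives $nEL(\bZ/\bx_n)\leq\log(1/\gamma)$. So the events $\Omega_n=\{L(\bZ/\bx_n)>0\}$ satisfy $P(\Omega_n)\to0$. Since $g_n$ vanishes where $L$ does, (b) yields
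\begin{equation}\label{dom}
\gamma\leq D_n(\bx_n)\leq\kappa\log(1/\gamma)+K\,E\big[N(K\bZ/\bx_n){\bf 1}_{\Omega_n}\big].
\end{equation}

For each $j$ we have $P(Z_j\max_la_{l,j}>x_{n,j})\leq P(\Omega_n)\to0$. If $Z_j$ is unbounded, this forces $x_{n,j}\to\infty$. If $Z_j$ is bounded, then either $Z_j=0$ almost surely or $\liminf x_{n,j}>0$. In both of these cases $Z_j/x_{n,j}$ is eventually bounded by a constant. The function $N$ is monotone, with $N(\max\{\bz,\bz'\})\leq N(\bz)+N(\bz')$ and $N(\bz)\leq\sum_jz_j$. Hence, for large $n$, $N(K\bZ/\bx_n)$ is at most $N(\bZ/c)$ plus a constant. This bound is integrable, so the last term of (\ref{dom}) tends to zero. For small $\kappa$ we have a contradiction, which proves (a).

Conversely, suppose that (b) fails for some $\kappa$. For $i=1,2,\ldots$ choose first $K_i$ with
$$K_i\geq2^i,\qquad K_i\geq2^in_h,\qquad K_i\geq K_h\max_jz_{h,j}\qquad\mbox{for all }h<i,$$
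and then $n_i$ and $\bz_i$ with
$$g_{n_i}(\bz_i)>\kappa\,n_iL(\bz_i)+K_iN(K_i\bz_i).$$
Since $g_n\leq nN$, we have $N(K_i\bz_i)\geq N(\bz_i)\geq1$ and $n_i\geq K_i\to\infty$. The numbers $\pi_i=1/g_{n_i}(\bz_i)$ satisfy $\pi_i\leq\pi_iN(K_i\bz_i)\leq1/K_i$. Let $\bZ$ equal $K_i\bz_i$ with probability $\pi_i$, and zero with the remaining probability. Then $EN(\bZ)\leq1$, so the process is finite.

At $\bx_i=(K_i,\ldots,K_i)$ we have $D_{n_i}(\bx_i)\geq\pi_ig_{n_i}(\bz_i)=1$. The atoms with $h<i$ do not contribute to $EL(\bZ/\bx_i)$, because no coefficient exceeds one. Using $L\leq N$ for the atoms with $h>i$, we get
$$n_i(1-G(\bx_i))\leq n_iEL(\bZ/\bx_i)\leq n_i\pi_iL(\bz_i)+\sum_{h>i}\frac{n_i}{K_h}\leq\frac1\kappa+1 .$$
So $\liminf G^{n_i}(\bx_i)\geq e^{-1-1/\kappa}$. The upper bound in Proposition \ref{basic} then gives $\liminf\Delta_{n_i}\geq(1-e^{-1})e^{-1-1/\kappa}$, and (a) fails.
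\fdem

Condition (b) holds if, for some $k_0\geq0$ not depending on $l$ or $j$, the coefficients $\alpha_{l,k,j}$ are nonincreasing in $k\geq k_0$ and nondecreasing in $k\leq-k_0$. Indeed, $S_l(\bz)\cup\{-k_0,\ldots,k_0\}$ is then an interval, so $g_n\leq(2k_0+1)N$.

It fails for $d=1$ and the single pattern with coefficient $2^{-i}$ at lag $i^2$, $i\geq1$. For $z=2^{i+1}$ and $n=i^2$ we then have $g_n(z)=n-1$, $L(z)=1$ and $N(Kz)\leq i+1+\log_2K$.

Under (b), with finitely many patterns and a finite process, any limit $F_\bZ^n({\bf c}_n\by)\to F^*(\by)$ on $(0,\infty]^d$ gives $P(\bM_n\leq{\bf c}_n\bx)\to\prod_lF^*(\bx/\ba_l)$. No further summability condition is needed.

\section{The rate of convergence of M5 maxima}

We return to standard Fr\'echet margins and a common copula. Let $T(0)\geq T(1)\geq\cdots\geq0$, with $T(0)\geq1$. Denote by ${\cal A}(d,T)$ the class of $d$-dimensional M5 processes, with any copula, such that
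$$\sum_l\sum_{|k|>r}\alpha_{l,k,j}\leq\theta_jT(r)\qquad\mbox{for all }r\geq0\mbox{ and all }j.$$
This condition concerns each coordinate separately. Every M5 process satisfies it for some $T$ that tends to zero. Put
$$\rho_n(d)=\frac1n\sum_{r=0}^{n-1}\min\{2,d\,T(r)\}.$$
Let $\Delta_n^{TV}$ be the total variation distance between the law of $\bM_n$ and $G^n$, that is, the largest difference between the probabilities they give to a Borel set.

\begin{pro}\label{rate}
For all $n$, $d$ and $T$ as above, with $\rho=\rho_n(d)$ and $\sigma=\rho_n(1)$,
\begin{itemize}
\item[(a)] $\displaystyle e^{-1}(1-e^{-\rho})\leq\sup_{{\cal A}(d,T)}\Delta_n\leq e^{-1}(\rho+\rho^2/2)$;
\item[(b)] $\displaystyle\frac15\min\{1,d\sigma\}\leq\sup_{{\cal A}(d,T)}\Delta_n^{TV}\leq3\min\{1,d\sigma\}$.
\end{itemize}
Both lower bounds hold already for the M4 processes in the class.
\end{pro}

\dem (a) The upper bound is trivial if $\rho=2$. Otherwise, let $R\leq n-1$ be the first $r$ with $dT(r)<2$. Then $n\rho=2R+d\sum_{r=R}^{n-1}T(r)$. Moreover $R\leq n\rho/2$, and $dT(r)\leq\rho$ for $r\geq n-1$. Therefore
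\begin{equation}\label{R}
\frac1n\Big(2R+d\sum_{r=R}^{R+n-1}T(r)\Big)\leq\rho+\frac{\rho^2}2 .
\end{equation}
In the definition of $\varepsilon_n$, bound the minimum by $v_l$ for $1-R\leq t\leq n+R$, and use (\ref{tail}) for the other $t$. Since $\theta_j\tau_j\leq\sum_lv_l$, we find that $\varepsilon_n$ is at most the left side of (\ref{R}). Also $1/n\leq\rho$, because $T(0)\geq1$. Proposition \ref{copulas}(a) gives the upper bound.

For the lower bound, let $\xi$ take values in $\{0,\ldots,n\}$, with $P(\xi>r)=\min\{1,dT(r)/2\}$ for $0\leq r<n$. Then $2E\xi=n\rho$. Consider the M4 process with patterns $l=(i,h)$, $1\leq i\leq d$, $0\leq h\leq n$, given by
$$\alpha_{(i,h),k,j}=\frac cd\,P(\xi=h)\quad\mbox{if $k=0$, or if $j=i$ and $|k|=h$},$$
and zero otherwise. Here $c$ is the normalising constant, which is the same for all $j$. We have $\theta_j=c$ and
$$\sum_l\sum_{|k|>r}\alpha_{l,k,j}=\frac{2c}d\,P(\xi>r)\leq c\,T(r),$$
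so the process is in ${\cal A}(d,T)$. For $l=(i,h)$, the number $\max_jA_{l,t,j}$ equals $cP(\xi=h)/d$ if $1-h\leq t\leq n+h$, and zero otherwise. At $\bx=(nc,\ldots,nc)$ this gives $G^n(\bx)=e^{-1}$ and $P(\bM_n\leq\bx)=e^{-1-\rho}$.

(b) For the upper bound we may assume $d\sigma<1$. The vector
$$\tilde\bM_n=\sup_l\max_{1\leq t\leq n}\ba_l\bZ_{l,t}$$
has distribution function $G^n$. Fix $j$. By (\ref{peak}), (\ref{tail}) and the case $d=1$ of (\ref{R}),
$$O_j:=\sum_l\sum_{t\notin[1,n]}A_{l,t,j}\leq n\theta_j(\sigma+\sigma^2/2)\leq\frac32\,n\theta_j\sigma .$$
Put $w_{l,t}=a_{l,j}$ for $1\leq t\leq n$ and $w_{l,t}=A_{l,t,j}$ otherwise. The total weight is $n\theta_j+O_j$. As the $Z_{l,t,j}$ are independent standard Fr\'echet variables, $\sup_{l,t}w_{l,t}Z_{l,t,j}$ is attained at $(l,t)$ with probability $w_{l,t}/(n\theta_j+O_j)$. If this happens at a pair with $1\leq t\leq n$ and $A_{l,t,j}=a_{l,j}$, then $M_{n,j}=\tilde M_{n,j}$.

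The remaining pairs have $t\notin[1,n]$ or $t\in[1,n]\setminus I_{l,j}$. Those of the first kind have total weight $O_j$. Those of the second kind have total weight at most $O_j$, because $[1,n]\setminus I_{l,j}$ and $I_{l,j}\setminus[1,n]$ contain equally many integers. Hence
$$P(M_{n,j}\neq\tilde M_{n,j})\leq\frac{2O_j}{n\theta_j}\leq3\sigma,$$
and summing over $j$ gives $\Delta_n^{TV}\leq3d\sigma$.

For $d=1$ the lower bound follows from (a), since $e^{-1}(1-e^{-1})>1/5$. For $d\geq2$, take $\xi$ and $c$ as in the one-dimensional case of (a), and let $m=\lfloor d/2\rfloor$. Define an M4 process with patterns $(i,h)$, $1\leq i\leq m$, $0\leq h\leq n$, whose only nonzero coefficients are
$$\alpha_{(i,h),0,2i}=P(\xi=h),\qquad\alpha_{(i,h),k,2i-1}=c\,P(\xi=h)\quad\mbox{for }k\in\{-h,0,h\}.$$
If $d$ is odd, give the last coordinate a pattern of its own at lag zero. This process is in ${\cal A}(d,T)$.

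Almost surely $\tilde M_{n,2i-1}=c\tilde M_{n,2i}$ for all $i\leq m$. The events $\{M_{n,2i-1}=cM_{n,2i}\}$ are independent, and each has probability $n/(n+2E\xi)=1/(1+\sigma)$. As $m\geq d/3$,
$$\Delta_n^{TV}\geq1-(1+\sigma)^{-m}\geq\frac{m\sigma}{1+m\sigma}\geq\frac14\min\{1,d\sigma\}.$$
\fdem

By (a), the worst value of $\Delta_n$ is asymptotic to $\rho_n(d)/e$ whenever $\rho_n(d)\to0$. Together with Proposition \ref{main}(a), it gives on ${\cal A}(d,T)$ the explicit bound
$$\sup_\bx|P(\bM_n\leq n\bx)-H(\bx)|\leq\eta_n+e^{-1}(\rho+\rho^2/2).$$

The two distances can tolerate very different dimensions. The table gives the necessary and sufficient condition on $d=d_n$ for each of them to tend to zero uniformly over the class.

\begin{center}
\begin{tabular}{lll}
$T(r)$ & $\Delta_n$ & $\Delta_n^{TV}$\\ \hline
$(1+r)^{-\beta}$, $0<\beta<1$ & $d=o(n^\beta)$ & $d=o(n^\beta)$\\
$(1+r)^{-1}$ & $d=o(n)$ & $d=o(n/\log n)$\\
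$(1+r)^{-\beta}$, $\beta>1$ & $d=o(n^\beta)$ & $d=o(n)$\\
$e^{-r}$ & $\log d=o(n)$ & $d=o(n)$
\end{tabular}
\end{center}

For a fixed M5 process $\rho_n(1)\to0$. Hence $\Delta_n\leq\Delta_n^{TV}\to0$, whatever the copula.

\section{The multivariate extremal index for any copula}

Consider a fixed M5 process with standard Fr\'echet margins. It has a multivariate extremal index $\theta(\bt)$ (Nandagopalan, 1990) if $P(\bM_n\leq n/\bt)$ and $P(\hat\bM_n\leq n/\bt)$ converge for every $\bt$. The index is the logarithm of the first limit divided by the logarithm of the second. The usual definition allows any levels $u_{n,j}$ with $nP(Y_{1,j}>u_{n,j})\to\tau_j$. This makes no difference, since replacing them by $n/\tau_j$ changes both probabilities by $o(1)$.

\begin{pro}\label{index}
To every copula $C_\bZ$ one can attach a max-stable copula $C^*$ with the following property, for all coefficients and all $\bx$. If $P(\bM_n\leq n\bx)$ converges, its limit is $H(\bx)$, and if $P(\hat\bM_n\leq n\bx)$ converges, its limit is $\hat H(\bx)$. In particular, whenever the multivariate extremal index exists,
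$$\theta(\bt)=\frac{\sum_l\log C^*(e^{-\ba_l\bt})}{\sum_{l,k}\log C^*(e^{-\bal_{l,k}\bt})}.$$
\end{pro}

\dem For $s>0$ let
$$\ell_s(\by)=\frac{E\max_j\big(y_j\min\{Z_j,s\}\big)}{E\min\{Z_1,s\}} .$$
Passing to polar coordinates shows that $\ell_s$ has the form (\ref{spec}). The admissible measures $W$ form a weakly compact set. So there are $s_i\to\infty$ such that $\ell_{s_i}$ converges pointwise to a function $\ell$ of the form (\ref{spec}). Let $C^*$ be its copula.

Put $Q(\by,r)=P(\max_jy_jZ_j>r)\leq\sum_jy_j/r$. We have
$$\int_0^sQ(\by,r)\,dr=E\max_j\min\{y_jZ_j,s\}$$
and, for $y_j>0$,
$$E\big|\min\{y_jZ_j,s\}-y_j\min\{Z_j,s\}\big|=y_j\Big|\int_s^{s/y_j}P(Z_j>r)\,dr\Big|\leq y_j|\log y_j| .$$
Since $E\min\{Z_1,s\}\sim\log s$, it follows that
$$\frac1{\log s_i}\int_1^{s_i}Q(\by,r)\,dr\to\ell(\by).$$
The left side is at most $\sum_jy_j$. For a summable family $(\by_h)$ and $Q(r)=\sum_hQ(\by_h,r)$, dominated convergence therefore gives
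\begin{equation}\label{logmean}
\frac1{\log s_i}\int_1^{s_i}Q(r)\,dr\to\sum_h\ell(\by_h).
\end{equation}

As $Q(n)=O(1/n)$, the product $\prod_h(1-Q(\by_h,n))^n$ equals $\exp\{-nQ(n)+O(1/n)\}$. Suppose that it converges. Then $nQ(n)$ has a finite limit $\lambda$, and $rQ(r)\to\lambda$ along the reals because $Q$ is monotone. By (\ref{logmean}), $\lambda=\sum_h\ell(\by_h)$.

For the family $\bal_{l,k}\bt$ the product is $P(\hat\bM_n\leq n\bx)$. For the family $\ba_l\bt$ it is $G^n(n\bx)$, which differs from $P(\bM_n\leq n\bx)$ by $o(1)$, by Proposition \ref{rate}. This proves both assertions.
\fdem

If $C_\bZ$ has an attractor, a family with one element shows that $C^*$ is that attractor. The index then exists by Proposition \ref{limit}, and we recover Proposition 3.1 of Ferreira (2011). Her formulas for the tail dependence coefficients use only $H$ and $\hat H$, so they too hold whenever the index exists.

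The index can exist although $C_\bZ$ is in no domain of attraction. Our example adapts the log-periodic cancellation of Jacobsen {\it et al.} (2009); see also Damek {\it et al.} (2014). Let $\Gamma=\bigcup_{m\in\mathbb Z}[4^m,2\cdot4^m)$, and let $\psi(y)$ be the length of $\Gamma\cap[0,y]$. Take two unit rate Poisson processes on $(0,\infty)$ that coincide on $\Gamma$ and are independent elsewhere. Let $Z_1$ and $Z_2$ be the reciprocals of their first points. Then
$$V(\by):=-\log F_\bZ(1/\by)=y_1+y_2-\psi(\min\{y_1,y_2\}).$$
The ratio $\psi(y)/y$ is $1/3$ at $y=4^m$ and $2/3$ at $y=2\cdot4^m$, so $C_\bZ$ has no attractor. However, $2\Gamma$ is the complement of $\Gamma$ in $(0,\infty)$. Hence $\psi(2y)+2\psi(y)=2y$ and
$$V(\by/2)+2V(\by/4)=y_1+y_2-\tfrac12\min\{y_1,y_2\}.$$
Start from any bivariate coefficients and replace each pattern by three copies, multiplied by $1/2$, $1/4$ and $1/4$. Then $G$ and the law of $\bY_1$ are both max-stable, so the extremal index exists.

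Two questions remain open. One is the exact counterpart of Proposition \ref{copulas} for a common copula and an unbounded number of patterns, where we have shown only that $\varepsilon_n\to0$ is sufficient. The other is the best constant in Proposition \ref{rate}(b).

\end{document}
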